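\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\setN}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}
\title{RKL on Neyman-Scott: a counterexample and a short proof of a
corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
RKL is the Bayes estimator for reverse Kullback-Leibler loss. The main theorem
of Brand (2017) states that it is consistent for the Neyman-Scott problem under
every valid, non-degenerate prior. This statement is false, so it has no proof
at full strength: it fails for a proper conjugate prior, and under the Jeffreys
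prior it fails at every parameter value. We prove two weaker statements in its
place. First, under any valid prior on the whole parameter sequence, proper or
improper, RKL is consistent at almost every parameter value in the sense of
that prior. The proof is a single application of Jensen's inequality to a
chi-squared pivot. Second, RKL is consistent at every parameter value under
priors that are nearly flat in the means. Under the priors $1/\sigma^{F(N)}$,
it is consistent exactly when $F(N)=o(N)$.
\end{abstract}

\begin{keyword}
Neyman-Scott \sep consistent estimation \sep Kullback-Leibler \sep
Bayes estimation \sep pivotal quantity
\end{keyword}
\end{frontmatter}

\section{Introduction}

In \cite{NS}, Neyman and Scott showed that maximum likelihood can be
inconsistent when the number of parameters grows with the sample. Their
best-known example asks for the common variance of many small Gaussian samples,
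each with its own unknown mean.

Bayesian treatments of the example are sensitive to the prior. The Jeffreys
prior is known to give an inconsistent posterior, whereas a reference prior
does not \cite{BB}. Minimum message length estimators also fail under the
Jeffreys prior \cite{BrandMML}. In search of an invariant method free of this
sensitivity, Brand \cite{Brand} proposed the Reverse Kullback-Leibler (RKL)
estimator. Theorem~1 of that paper asserts its consistency at every parameter
value under every valid, non-degenerate prior.

Later work on posteriors gives reason to doubt the assertion. Moran,
Ro\v{c}kov\'a and George \cite{MRG} showed that conjugate priors can cause
underestimation of the error variance in high-dimensional regression. In a
model equivalent to Neyman-Scott, Finocchio and Schmidt-Hieber
\cite[Theorem~4.2]{FS} proved that the variance posterior is inconsistent at
some parameter values whenever the means have a proper i.i.d.\ prior,
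independent of a smooth, positive prior on the variance. They also noted that
a uniform prior on the means gives a consistent posterior. Theirs is the
closest earlier work to this note. The mechanism behind our counterexamples is
therefore known, although we are not aware of a published correction to
\cite{Brand}.

We show by direct calculation that the theorem of \cite{Brand} is false
(Theorem~\ref{T:false}), and then prove what remains when one of its two
quantifiers is relaxed. Theorem~\ref{T:main} allows an arbitrary valid prior on
the parameter sequence, but excludes a set of parameters of prior measure zero.
Theorem~\ref{T:flat} and its corollary cover every parameter, but restrict the
prior.

The simplification lies in the proof of Theorem~\ref{T:main}. The ratio of the
usual unbiased estimate to the RKL estimate is the posterior mean of a
$\chi^2_k/k$ variable, and conditioning cannot increase a central moment. No
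likelihood bounds are needed, and small variances need no separate treatment.
The conclusion is of the type introduced by Doob \cite{Doob} (see also
\cite{Miller}), and for a proper prior with $\E(1/\sigma^2)<\infty$ it also
follows directly from his martingale argument. The proof here needs neither
that moment condition nor martingale convergence, and it gives an error bound
uniform over proper priors. Its use of fourth moments is borrowed from
Cantelli's proof of the strong law. No result of the papers above is assumed.

\section{Definitions}

\subsection{The Neyman-Scott problem}

Fix $J\ge2$. A parameter is a point $\theta=(\tau,\mu_1,\mu_2,\ldots)$ of
$\Theta=(0,\infty)\times\setR^{\setN}$, where $\tau=1/\sigma^2$. Under the law
$P_\theta$, the observations $x_{nj}$, for $n\ge1$ and $1\le j\le J$, are
independent with $x_{nj}\sim\mathcal{N}(\mu_n,\sigma^2)$. We call
$x_n=(x_{n1},\ldots,x_{nJ})$ a \emph{row}.

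At stage $N$ one sees $x_{1:N}=(x_1,\ldots,x_N)$ and estimates $\tau$ jointly
with $\mu=(\mu_1,\ldots,\mu_N)$. Suppressing the dependence on $N$, let
$m=(m_1,\ldots,m_N)$ be the vector of row averages, and put
\[
S\defeq\sum_{n=1}^N\sum_{j=1}^J(x_{nj}-m_n)^2,\qquad k\defeq N(J-1).
\]
The likelihood is
\begin{equation}\label{Eq:lik}
f_\theta(x_{1:N})=\left(\frac{\tau}{2\pi}\right)^{NJ/2}
\exp\left(-\frac{\tau}{2}\left(S+J|\mu-m|^2\right)\right).
\end{equation}
Under every $P_\theta$ we have $\tau S\sim\chi^2_k$ and, by the strong law of
large numbers, almost surely
\begin{equation}\label{Eq:lln}
S/k\to\sigma^2,\qquad |m-\mu|^2/N\to\sigma^2/J.
\end{equation}

\subsection{Priors}

A \emph{prior} specifies for each $N$ a density $h_N(\tau,\mu)$, which need not
be integrable. All our priors are \emph{non-degenerate}, meaning that $h_N>0$
everywhere. The marginal
\[
r_N(x_{1:N})\defeq\int f_\theta(x_{1:N})h_N(\tau,\mu)\dd\tau\dd\mu
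\]
is then positive. The prior is \emph{valid} if every $r_N$ is finite almost
everywhere, in which case the posterior has density $f_\theta h_N/r_N$.

We call a prior \emph{projective} if the $h_N$ are the marginal densities of a
single measure $H$ on $\Theta$, of finite or infinite mass. The proof in
\cite{Brand} uses one prior for all $N$, but that paper also discusses the
priors $\sigma^{-F(N)}\dd\sigma\dd\mu$, which are not projective. We treat both
kinds.

\subsection{Consistency}

\begin{defi}[Consistency]
An estimator is \emph{consistent at $\theta$} if its variance estimates satisfy
$\hat\sigma_N^2\to\sigma^2$, $P_\theta$-almost surely. It is \emph{consistent}
if this holds at every $\theta\in\Theta$.
\end{defi}

The second property is the one claimed for RKL in \cite{Brand}.

\section{The RKL estimator}

\begin{defi}
The \emph{RKL estimate} at stage $N$ is the $\theta'=(\tau',\mu')$ that
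minimises the posterior risk $\E(L_N(\theta,\theta')\mid x_{1:N})$, where
\[
L_N(\theta,\theta')\defeq D_{\text{KL}}(f_{\theta'}\|f_\theta)
=\int f_{\theta'}\log\frac{f_{\theta'}}{f_\theta}.
\]
\end{defi}

Write $\ell(t)=t-1-\log t\ge0$. Under $f_{\theta'}$, the expectation of
$(x_{nj}-\mu_n)^2$ is $1/\tau'+(\mu_n-\mu_n')^2$, so
\begin{equation}\label{Eq:loss}
L_N(\theta,\theta')=\frac{NJ}{2}\,\ell(\tau/\tau')+\frac{J\tau}{2}|\mu-\mu'|^2.
\end{equation}
For each fixed $\tau'$ there is a constant $C$ such that
\begin{equation}\label{Eq:ell}
1+\tau+|\log\tau|\le C\bigl(1+\ell(\tau/\tau')\bigr)
\qquad\text{for all }\tau>0,
\end{equation}
because the ratio of the left side to $1+\ell(\tau/\tau')$ is continuous and
has finite limits at $0$ and $\infty$.

\section{Inconsistency and consistency}

We first state the counterexamples. Each of the two parts refutes
\cite[Theorem~1]{Brand}.

\begin{thm}\label{T:false}
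\leavevmode
\begin{enumerate}
\item[(a)] Take the proper, projective prior under which $\tau$ is standard
exponential and, given $\tau$, the $\mu_n$ are independent
$\mathcal{N}(0,1/\tau)$. At any $\theta$ with $|\mu|^2/N\to\rho<\infty$, the
RKL estimate satisfies
\[
\hat\sigma_N^2\to\frac{J\sigma^2+\rho}{J+1}\qquad\text{almost surely.}
\]
In particular, RKL is inconsistent for every $\sigma$ when all the means are
zero.
\item[(b)] Under a valid prior $\sigma^{-F(N)}\dd\sigma\dd\mu$, RKL is
consistent at every $\theta$ if $F(N)=o(N)$, and at no $\theta$ otherwise.
Under the Jeffreys prior, $F(N)=N+1$, it returns the maximum likelihood
estimate $\hat\sigma_N^2=S/(NJ)$.
\end{enumerate}
\end{thm}

The corrected statement for arbitrary priors is as follows.

\begin{thm}\label{T:main}
Under any valid, projective prior $H$, proper or improper, RKL is consistent at
$H$-almost every $\theta$.
\end{thm}

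By Theorem~\ref{T:false}(a), ``almost every'' cannot be replaced by ``every''.
By Theorem~\ref{T:false}(b), without projectivity there may be no point of
consistency at all. Both theorems rest on the following formula, which appears
in \cite[Eq.~(A.10)]{MS} and \cite[Lemma~3]{Brand}.

\begin{lemma}\label{L:formula}
If the posterior risk is finite for some $\theta'$, then it has a unique
minimiser, whose variance component is
\begin{equation}\label{Eq:rkl}
\hat\sigma_N^2=1/\E(\tau\mid x_{1:N}).
\end{equation}
\end{lemma}

\begin{proof}
Both terms of \eqref{Eq:loss} are nonnegative, so finite risk and
\eqref{Eq:ell} make $\tau$, $\log\tau$ and $\tau|\mu|^2$ integrable under the
posterior. The second term contributes a strictly convex quadratic in $\mu'$
alone. With $v=1/\tau'$, the first contributes
$\frac{NJ}{2}\left(v\,\E(\tau\mid x_{1:N})-\log v\right)$ plus a constant, and
this has its unique minimum at \eqref{Eq:rkl}.
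\end{proof}

If the risk is infinite for every $\theta'$, the definition does not single out
an estimate. In that case we use \eqref{Eq:rkl}, as \cite{Brand} does for all
priors. The counterexamples do not rely on this convention.

\begin{proof}[Proof of Theorem~\ref{T:false}]
(a) Multiply \eqref{Eq:lik} by
$h_N\propto\tau^{N/2}e^{-\tau-\tau|\mu|^2/2}$ and use
\[
J|\mu-m|^2+|\mu|^2=(J+1)\left|\mu-\frac{Jm}{J+1}\right|^2+\frac{J}{J+1}|m|^2.
\]
Under the posterior, $\mu$ given $\tau$ is normal with mean $Jm/(J+1)$ and
covariance $I/((J+1)\tau)$, while $\tau$ has a gamma distribution with shape
$(NJ+2)/2$ and rate $(2+S+\frac{J}{J+1}|m|^2)/2$. The risk is therefore finite,
and
\[
\hat\sigma_N^2=\frac{2+S+\frac{J}{J+1}|m|^2}{NJ+2}.
\]
Under $P_\theta$, the cross term $\langle\mu,m-\mu\rangle/N$ is a centred
Gaussian of variance $O(1/N)$, so it tends to zero almost surely by the
Borel-Cantelli lemma. Hence \eqref{Eq:lln} gives $|m|^2/N\to\rho+\sigma^2/J$
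and
\[
\hat\sigma_N^2\to\frac1J\left((J-1)\sigma^2+\frac{J\rho+\sigma^2}{J+1}\right)
=\frac{J\sigma^2+\rho}{J+1}.
\]

(b) Here $h_N\propto\tau^{(F(N)-3)/2}$. Integrating $f_\theta h_N$ over $\mu$
leaves a multiple of $\tau^{(k+F(N)-3)/2}e^{-\tau S/2}$, so validity means that
$k+F(N)>1$ for all $N$. The posterior is again normal-gamma, the risk is
finite, and
\[
\hat\sigma_N^2=\frac{S}{k+F(N)-1}.
\]
By \eqref{Eq:lln}, this tends to $\sigma^2$ exactly when $F(N)/k\to0$. For
$F(N)=N+1$ the denominator is $NJ$.
\end{proof}

Part (a) also locates the error in \cite{Brand}. The proof there infers, from
the existence of some consistent estimator, that the posterior concentrates at
the true $\sigma$. In (a), the gamma shape tends to infinity, so when
$\rho\ne\sigma^2$ the posterior concentrates at a different value. There is a
second gap: the contribution of small $\sigma$ is bounded only in the numerator
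of Bayes' formula, although the denominator $r_N$ can also tend to zero.

We now prove the corrected theorem.

\begin{proof}[Proof of Theorem~\ref{T:main}]
Suppose first that $H$ is a probability measure, and work under the joint law
$M(\mathrm{d}\theta,\mathrm{d}x)=H(\mathrm{d}\theta)P_\theta(\mathrm{d}x)$. The
variable $U_N=\tau S/k$ has distribution $\chi^2_k/k$ given any $\theta$, and
hence also under $M$. Since $S$ is a function of $x_{1:N}$, \eqref{Eq:rkl}
gives
\[
V_N\defeq\E(U_N\mid x_{1:N})=\frac{S/k}{\hat\sigma_N^2}.
\]
The fourth central moment of $\chi^2_k$ is $12k(k+4)$, so by Jensen's
inequality
\[
\E\left[(V_N-1)^4\right]\le\E\left[(U_N-1)^4\right]=\frac{12(k+4)}{k^3}.
\]
The right side is summable in $N$. Thus $\sum_N(U_N-1)^4$ and
$\sum_N(V_N-1)^4$ are almost surely finite, and
\[
\hat\sigma_N^2/\sigma^2=U_N/V_N\to1\qquad M\text{-almost surely.}
\]
By Fubini's theorem, the convergence holds $P_\theta$-almost surely for
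$H$-almost every $\theta$.

For a general $H$, we use the standard device of spending the first observation
to make the prior proper. Let $q$ be any positive probability density on
$\setR^J$, and multiply $M$ by $q(x_1)/r_1(x_1)$. By validity, the result is a
probability measure with the same null sets as $M$. The factor depends only on
$x_1$, so it cancels from every posterior and does not change the law of the
rows $x_2,x_3,\ldots$ given $\theta$. The argument above now applies for
$N\ge2$, with $S$ summed over rows $2,\ldots,N$ and with $k=(N-1)(J-1)$.
\end{proof}

The same argument gives a finite-sample bound, for which projectivity is not
needed. Fix $N$, any proper $h_N$ and $0<\delta<1$, and draw the parameter from
$h_N$. Both $U_N$ and $V_N$ have mean $1$ and variance at most $2/k$, so by
Chebyshev's inequality
\[
\Pr\left(\frac{1-\delta}{1+\delta}\le\frac{\hat\sigma_N^2}{\sigma^2}
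\le\frac{1+\delta}{1-\delta}\right)\ge1-\frac{4}{N(J-1)\delta^2}.
\]

\section{Pointwise consistency of RKL}

Theorem~\ref{T:main} does not identify the points of consistency, and it does
not cover priors that are uniform in all the means. The following condition
addresses both matters. It asks that, apart from a fixed factor in $\tau$, the
log-prior vary slowly compared with the loss.

\begin{defi}[Nearly flat prior]
A prior is \emph{nearly flat at $\tilde\theta=(\tilde\tau,\tilde\mu)$} if
$h_N(\tau,\mu)=c_N\,g(\tau)\,e^{a_N(\tau,\mu)}$, where the $c_N$ are positive
constants, $g$ is a positive measurable function, and for some
$\varepsilon_N\to0$,
\begin{equation}\label{Eq:flat}
|a_N(\tau,\mu)|\le\varepsilon_N\bigl(N+L_N(\theta,\tilde\theta)\bigr)
\qquad\text{for all $N$ and }\theta=(\tau,\mu).
\end{equation}
\end{defi}

\begin{thm}\label{T:flat}
If a valid prior is nearly flat at $\tilde\theta$, then RKL is consistent at
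$\tilde\theta$.
\end{thm}

The proof is the classical comparison of the numerator and denominator of
Bayes' formula, as in \cite{Schwartz}.

\begin{proof}
Fix data for which \eqref{Eq:lln} holds at $\tilde\theta$ and every $r_N$ is
finite. Such data have $P_{\tilde\theta}$-probability $1$. Constants below may
depend on the data and on $\tilde\theta$, but not on $N$, $\tau$ or $\mu$. Write
$\lambda=\lambda(\tau)=\ell(\tau/\tilde\tau)$.

We have $|\mu-\tilde\mu|^2\le2|\mu-m|^2+2|m-\tilde\mu|^2$ and
$|m-\tilde\mu|^2=O(N)$. By \eqref{Eq:loss}, \eqref{Eq:ell} and \eqref{Eq:flat},
\[
|a_N|\le\varepsilon_N\left(CN(1+\lambda)+J\tau|\mu-m|^2\right).
\]
Once $\varepsilon_N<1/2$, the integral $\int e^{a_N-J\tau|\mu-m|^2/2}\dd\mu$
therefore lies between the two values
\[
\left(\frac{2\pi}{J\tau}\right)^{N/2}(1\pm2\varepsilon_N)^{-N/2}\,
e^{\mp C\varepsilon_NN(1+\lambda)}.
\]
Moreover, as a function of $\tau$,
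\[
\tau^{k/2}e^{-\tau S/2}\propto
\exp\left(-\frac k2\left[\lambda+\tau\left(\frac Sk-\frac1{\tilde\tau}\right)
\right]\right).
\]
By \eqref{Eq:lik}, \eqref{Eq:lln} and \eqref{Eq:ell}, for large $N$ the
posterior density of $\tau$ is thus proportional to
\[
p_N(\tau)=g(\tau)\,e^{-k(\lambda+b_N(\tau))/2},
\qquad\text{where }|b_N|\le\delta_N(1+\lambda)\text{ and }\delta_N\to0.
\]
Each $p_N$ is integrable. Applying this to one $N$ with $\delta_N\le1$ shows
that $\int g\,e^{-B\lambda}\dd\tau<\infty$ for some constant $B$.

Fix $\eta>0$. For large $N$ we have $\lambda+b_N\le2\eta$ wherever
$\lambda\le\eta$, and $\lambda+b_N\ge\lambda/2$ wherever $\lambda>8\eta$. The
first inequality gives
\[
\int p_N\dd\tau\ge e^{-k\eta}\int_{\lambda\le\eta}g\dd\tau,
\]
where the last integral is positive. By \eqref{Eq:ell},
$|\tau-\tilde\tau|\le C'e^{\lambda}$. So once $k/4\ge B+1$, the second
inequality gives
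\[
\int_{\lambda>8\eta}|\tau-\tilde\tau|\,p_N\dd\tau
\le C'e^{-8\eta(k/4-B-1)}\int g\,e^{-B\lambda}\dd\tau=O(e^{-2k\eta}).
\]
Dividing, we obtain
\[
\limsup_{N\to\infty}\E\bigl(|\tau-\tilde\tau|\bigm|x_{1:N}\bigr)
\le\sup\{|\tau-\tilde\tau|:\lambda(\tau)\le8\eta\}.
\]
The right side tends to zero with $\eta$. Hence
$\E(\tau\mid x_{1:N})\to\tilde\tau$, and \eqref{Eq:rkl} completes the proof.
\end{proof}

\begin{cor}
RKL is consistent at every parameter value under any valid prior
$h_N=c_N\,g(\tau)\,e^{a_N}$ with $|a_N|\le\varepsilon_NN(1+|\log\tau|)$ and
$\varepsilon_N\to0$.
\end{cor}

\begin{proof}
By \eqref{Eq:loss} and \eqref{Eq:ell}, such a prior is nearly flat at every
$\tilde\theta$.
\end{proof}

The corollary covers uniform means combined with any fixed, valid, positive
density for $\sigma$, continuous or not. It also covers the product of such a
prior with any factor lying between $e^{-o(N)}$ and $e^{o(N)}$. An example is
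$\exp\bigl(\sum_{n<N}n^{-1/2}\sin(\mu_n\mu_{n+1})\bigr)$, which makes the means
non-uniform and dependent.

The requirement $\varepsilon_N\to0$ in \eqref{Eq:flat} cannot be relaxed to
boundedness. The Jeffreys prior has $g(\tau)=1/\tau$ and
$a_N=\frac N2\log\tau$, so at each $\tilde\theta$ it satisfies \eqref{Eq:flat}
with a constant $\varepsilon_N$.

\section{Conclusions and future research}

RKL is not consistent for Neyman-Scott under all priors. In particular, it does
not resolve the difficulty with the Jeffreys prior that motivated it. It is
consistent almost everywhere under every valid projective prior, for the
elementary reason that $S/\sigma^2$ is a pivot, and everywhere under priors
that are nearly flat at each point.

Near flatness is only a sufficient condition. We have found a necessary and
sufficient one for the family $1/\sigma^{F(N)}$, and leave open a comparably
explicit description of all priors under which RKL is consistent at every
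parameter value.

\end{document}
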